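# SHORT PROOFS OF RATES OF CONVERGENCE IN EMPIRICAL BAYES AND EXTENDED SEQUENCE-COMPOUND PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The component problems considered here are the exponential family problems of Yu (1970). That thesis has a main theorem in each of its four chapters. All four are proved below, for the same procedures, with the same rates and under their original numbers.

In Part I the empirical Bayes rates (Theorems 1.1 and 2.1, and the companion Theorem 1.2) are obtained from a single mean square bound. This shortens the known method but does not replace it.

In Part II the rates $O(n^{-1/2})$ and $O(n^{-1/(k+4)})$ for extended sequence-compound estimation (Theorems 3.2 and 4.1) are given a different proof, which is the principal simplification. When time is measured at each sample point by the density accumulated there, the extended Bayes envelope becomes exactly the integrated loss of a running mean. The rates then follow from the means and variances of two counts. One hypothesis of Theorem 3.2 is weakened in the process.

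# PART I. EMPIRICAL BAYES PROBLEMS

## INTRODUCTION

Johns and Van Ryzin (1972) obtained rates for empirical Bayes tests built from kernel estimates of a density and its derivative. Lin (1975) treated squared error loss. Working from preliminary versions of this work, Yu (1970) weakened the hypotheses of the first result and changed the truncation in the second.

Chapters 1 and 2 keep the bias and variance method of these authors. Yu's six kernel lemmas are replaced by one. Chebyshev's inequality makes the separate treatment of fractional moments unnecessary.

**Notational Conventions.** The indicator of a statement is written with square brackets. Expectation is denoted by $E$, and empty sums are $0$. The letter $C$ denotes a finite constant which may change from line to line. It never depends on the sample size, the sample point or the parameter sequence.

## CHAPTER 1. THE TWO-ACTION PROBLEM WITH LINEAR LOSS

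### 1.1. Introduction.

Let $\theta\sim G$. Given $\theta$, let $X$ have Lebesgue density $\beta(\theta)h(x)e^{-\theta x}$, where $h(x)>0$ exactly when $x>a\ge-\infty$. In Part I, $x$ ranges over $(a,\infty)$ and the Bayes risk $R^*$ is assumed finite.

The marginal density is $f=hJ$, where $J(x)=\int\beta(\theta)e^{-\theta x}dG$. The Laplace transform $J$ is convex and finite a.e., hence finite throughout $(a,\infty)$. It may therefore be differentiated there under the integral sign any number of times. Thus $f^{(r)}$ exists whenever $h^{(r)}$ does, and the posterior mean is $\psi_G=-J'/J$.

Accepting the hypothesis $\theta\le c$ costs $(\theta-c)^+$, and rejecting it costs $(\theta-c)^-$. The posterior expected costs differ by $\psi_G-c$, so a Bayes test accepts when $\alpha\le0$, where

$$\alpha=f(\psi_G-c)=-h(J'+cJ)=(v-c)f-f',\qquad v=h'/h. \tag{1.1}$$

The last form is used only when $h'$ exists.

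Let $\alpha_n(x)$ be computed from past observations $X_1,\dots,X_n$, i.i.d. with density $f$ and independent of $(X,\theta)$. The test $[\alpha_n\le0]$ incurs the extra posterior cost $|\alpha|/f$ when it disagrees with the Bayes test, and disagreement requires $|\alpha_n-\alpha|\ge|\alpha|$. Hence its risk $R_n$ satisfies

$$0\le R_n-R^*\le\int|\alpha|\,P\{|\alpha_n-\alpha|\ge|\alpha|\}\,dx. \tag{1.2}$$

### 1.2. A Useful Result.

Fix an integer $r\ge2$ and put $\Delta=n^{-1/(2r+1)}$. Let $K_0,K_1$ be square integrable, vanish off $(0,1)$, and satisfy $\int u^tK_j\,du=[t=j]$ for integers $j\le t<r$. Put $L_0=K_0$ and $L_1(u)=\frac12K_1(u/2)-K_1(u)$. For $\omega=1$ or $\omega=h$, estimate the derivatives of $F=f/\omega$ by

$$F_{nj}(x)=\frac1{n\Delta^{j+1}}\sum_{i=1}^n\frac{L_j((X_i-x)/\Delta)}{\omega(X_i)},\qquad j=0,1. \tag{1.3}$$

These are Yu's $f_n,g_n$ when $\omega=1$, and Yu's $J_n,J_n'$ when $\omega=h$.

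Fix $\epsilon>0$ and write $\langle F\rangle(x)=\sup_{x<z<x+\epsilon}|F(z)|$. Lemma A.1 of the appendix shows that, once $2\Delta\le\epsilon$,

$$E(F_{nj}-F^{(j)})^2\le C\Delta^{2(r-1)}\big\{\langle f/\omega^2\rangle+\langle F^{(r)}\rangle^2\big\},\qquad j=0,1. \tag{1.4}$$

### 1.3. Main Results.

Let $0\le\delta\le2$ and $\gamma=(r-1)\delta/(2r+1)$.

**Theorem 1.1.** Let $\alpha_n=(v-c)f_n-g_n$. If $h^{(r)}$ exists and

$$\int|\alpha|^{1-\delta}(1+|v|)^\delta\big\{\langle f\rangle^{\delta/2}+\langle f^{(r)}\rangle^\delta\big\}dx<\infty,$$

then $0\le R_n-R^*=O(n^{-\gamma})$.

**Theorem 1.2.** Let $\alpha_n=-h(J_n'+cJ_n)$. The same conclusion holds, with no smoothness of $h$, if

$$\int|\alpha|^{1-\delta}h^\delta\big\{\langle J/h\rangle^{\delta/2}+\langle J^{(r)}\rangle^\delta\big\}dx<\infty.$$

**Proof of both theorems.** Put $\sigma^2=E(\alpha_n-\alpha)^2$. Where $\alpha\ne0$, Chebyshev's inequality bounds the probability in (1.2) by $1\wedge(\sigma/\alpha)^2\le(\sigma/|\alpha|)^\delta$. Therefore

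$$R_n-R^*\le\int_{\alpha\ne0}|\alpha|^{1-\delta}\sigma^\delta dx.$$

By (1.1) and (1.4), this integrand is at most $C\Delta^{(r-1)\delta}=Cn^{-\gamma}$ times the integrand in the relevant hypothesis. ∎

**Remark.** The first hypothesis is Yu's pair of conditions (C), (D). The second is the pair (C′), (D′).

## CHAPTER 2. ESTIMATION WITH SQUARED ERROR LOSS

### 2.1. Introduction.

Keep the model of Chapter 1, now with squared error loss, and suppose $h^{(r)}$ exists. Estimate $\psi_G=v-f'/f$ by

$$\psi_n=v-\frac{g_n}{f_n\vee\eta},\qquad \eta=\Delta^{2(r-1)/(2+\delta)},\quad\delta\ge0.$$

Conditioning on all the observations gives $R_n-R^*=\int E(\psi_n-\psi_G)^2f\,dx$.

### 2.2. Main Result.

**Theorem 2.1.** If

$$\int\{1+(f'/f)^2\}\{\langle f\rangle+\langle f^{(r)}\rangle^2\}f\,dx<\infty
\quad\text{and}\quad
\int(f'/f)^2[f<\eta]f\,dx\le C\eta^\delta,$$

then $0\le R_n-R^*=O(n^{-\gamma'})$, where $\gamma'=\frac{\delta}{2+\delta}\cdot\frac{2(r-1)}{2r+1}$.

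**Proof.** Since $|(f_n\vee\eta)-f|\le|f_n-f|+\eta[f<\eta]$,

$$|\psi_n-\psi_G|\le\eta^{-1}\{|g_n-f'|+|f'/f|\,|f_n-f|\}+|f'/f|\,[f<\eta].$$

Square, apply (1.4) and integrate against $f$. The result is $O(\eta^{-2}\Delta^{2(r-1)}+\eta^\delta)$, and both terms equal $n^{-\gamma'}$. ∎

# PART II. EXTENDED SEQUENCE-COMPOUND PROBLEMS

## INTRODUCTION

Swain (1965) introduced the Bayes envelope of order $k$ as a standard for compound estimation. For $k=1$, Gilliland (1968) obtained the rate $n^{-1/2}$ in discrete exponential families. Yu (1970) proved this rate for every $k$. Using the method of Susarla (1974), Yu also obtained $n^{-1/(k+4)}$ in the Normal family.

Yu's proofs have two stages. The first encloses the envelope between two sums by a theorem of Gilliland and Hannan (1969), and then controls the changes in successive Bayes rules. The second compares a ratio of counts with a Bayes rule, using Bikelis's non-uniform Berry–Esseen theorem. The discrete case also needs an auxiliary sample and Hoeffding's comparison theorem for Bernoulli sums. The Normal case quotes two lemmas of Susarla.

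The ratio inequality commonly attributed to Singh (1974) and Datta (1991) is a known way to avoid Normal approximation in the second stage. Lemma 3.2 is a form of it. Used alone, it leaves the first stage in place.

Lemma 3.1 replaces that stage by one differentiation. The calculus identity behind it is classical: it underlies the $L_2$ isometry of the identity minus the Cesàro operator (see Brown, Halmos and Shields (1965)). That regret calculations simplify in continuous time is also known (Kwon and Mertikopoulos (2014), Ying (2024)). The step we have not found in earlier work on compound problems is to give each sample point its own clock, namely its accumulated density.

Brick, Han, Martínez León and Shen (2026) obtained a faster, minimax rate for Robbins's estimator in the Poisson compound problem. Their result is for $k=1$ with the whole sample available for each decision, and does not contain the theorems below.

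## CHAPTER 3. ESTIMATION IN DISCRETE EXPONENTIAL FAMILIES

### 3.1. Introduction.

Let $X_1,X_2,\dots$ be independent, with densities $p_{\theta_1},p_{\theta_2},\dots$ with respect to a $\sigma$-finite measure $\mu$. The parameters, and the estimates $\phi_i=\phi_i(X_1,\dots,X_i)$, lie in a compact interval $\Omega$ of length $L$. Fix $k\ge1$, and for $n\ge k$ put $N=n-k+1$.

For $i\ge k$, the window $X_i^k=(X_{i-k+1},\dots,X_i)$ has density $\pi_i(y)=\prod_{\ell=1}^kp_{\theta_{i-k+\ell}}(y_\ell)$. The extended Bayes envelope is the least average risk obtainable by applying one fixed rule to every window. Minimizing at each $y$ gives

$$R^k(G_n^k)=\frac1N\int\min_t\sum_{i=k}^n\pi_i(y)(t-\theta_i)^2\,d\mu^k(y). \tag{3.1}$$

The modified regret is

$$D_n^k=\frac1N\sum_{i=k}^nE(\phi_i-\theta_i)^2-R^k(G_n^k).$$

Put $t_i(y)=\phi_i(X_1,\dots,X_{i-k},y)$. By independence,

$$E(\phi_i-\theta_i)^2=\int\pi_i(y)\,E(t_i(y)-\theta_i)^2\,d\mu^k(y). \tag{3.2}$$

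### 3.2. An Identity for the Envelope and a Bound for the Regret.

Fix $y$, suppress it, and put $\rho_i=\sum_{j=k}^i\pi_j$. Let the $i$-th problem occupy the time interval $(\rho_{i-1},\rho_i]$, which has length $\pi_i$. For $0<s\le\rho_n$ define

$$\theta(s)=\theta_i\ \text{ on }(\rho_{i-1},\rho_i],\qquad B(s)=\int_0^s\theta(u)\,du,\qquad\psi(s)=B(s)/s\in\Omega,$$

and put $B(0)=0$. Thus $\psi(\rho_i)$ is the Bayes estimate against the first $i$ parameters, and $\psi$ interpolates between these estimates.

**Lemma 3.1.**

$$\min_t\sum_{i=k}^n\pi_i(t-\theta_i)^2=\int_0^{\rho_n}(\psi(s)-\theta(s))^2ds.$$

**Proof.** We may assume $\rho_n>0$. The left side is $\int_0^{\rho_n}\theta^2ds-B(\rho_n)^2/\rho_n$. The function $B^2/s$ is continuous and tends to $0$ at $0$. Except at the points $\rho_i$, its derivative is $2\theta\psi-\psi^2=\theta^2-(\psi-\theta)^2$. Integrate. ∎

**Theorem 3.1.** For every procedure,

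$$|D_n^k|\le\frac{2L}N\int\sum_{i=k}^n\int_{\rho_{i-1}}^{\rho_i}E|t_i-\psi(s)|\,ds\,d\mu^k. \tag{3.3}$$

**Proof.** By (3.1), (3.2) and Lemma 3.1,

$$ND_n^k=\int\sum_{i=k}^n\int_{\rho_{i-1}}^{\rho_i}E\big\{(t_i-\theta_i)^2-(\psi(s)-\theta_i)^2\big\}\,ds\,d\mu^k.$$

Factor the difference of squares. ∎

Two elementary facts will bound the integrand of (3.3). First, let $S=\sum_j\delta_j$ be a finite sum with $\delta_j=[X_j^k\in Q]$ for a fixed set $Q$. Disjoint windows are independent, so

$$\operatorname{Var}S\le\sum_{|j-l|<k}E\delta_j\delta_l\le2k\,ES. \tag{3.4}$$

The second fact is the ratio inequality.

**Lemma 3.2.** Let $I\subset[0,A]$ be a closed interval, and let $p\in I$, $\lambda>0$ and $U,W\ge0$. Let $\tau$ be the point of $I$ nearest to $U/W$ if $W>0$, and any point of $I$ if $W=0$. Then

$$\lambda|\tau-p|\le|U-\lambda p|+A|W-\lambda|.$$

**Proof.** If $W=0$, use $|\tau-p|\le A$. Otherwise $\tau$ lies between $p$ and $U/W$, so $\lambda(\tau-p)$ and $U-\tau W$ do not have opposite signs. The first is therefore no larger in absolute value than their sum, which is $(U-\lambda p)-\tau(W-\lambda)$. ∎

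### 3.3. Main Result.

Let $\mu$ be counting measure on $\{0,1,\dots\}$, and let

$$p_\theta(x)=\theta^xh(\theta)g(x),\qquad g>0,\qquad\Omega=[0,a],\quad 0<a<\infty.$$

Put $c(x)=g(x)/g(x+1)$ and $e_k=(0,\dots,0,1)$. Among the windows $X_j^k$ with $k\le j\le i-k$, let $S$ count those equal to $y$, and let $\tilde S$ count those equal to $y+e_k$. Yu's procedure $\phi^*$ is given by

$$t_i(y)=a\wedge\frac{c(y_k)(\tilde S+v_1)}{S+v_2}\quad\text{if }S>0,\qquad t_i(y)=0\quad\text{if }S=0.$$

The perturbations $v_1,v_2\in[0,k]$ are arbitrary and may depend on the data. For $i<2k$ the formula gives $t_i=0$. Any other choice at those stages changes $D_n^k$ by at most $ka^2/N$.

**Theorem 3.2.** If $\sum_xp_a^{1/2}<\infty$ and $\sum_x(cp_a)^{1/2}<\infty$, then the procedure $\phi^*$ satisfies

$$|D_n^k|=O(n^{-1/2})\quad\text{uniformly in }(\theta_1,\theta_2,\dots).$$

**Proof.** Fix $y$, $i$ and $s\in(\rho_{i-1},\rho_i]$, and write $c=c(y_k)$. Since $c\,\pi_j(y+e_k)=\theta_j\pi_j(y)$,

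$$ES=\rho_{i-k}\le s,\qquad cE\tilde S=B(\rho_{i-k})\le as.$$

Each $\pi_j$ is at most $1$, so these means are within $k$ of $s$ and within $ka$ of $B(s)$, respectively. Put $U=c(\tilde S+v_1)$ and $W=[S>0](S+v_2)$. By (3.4),

$$E|U-B(s)|\le(2kacs)^{1/2}+k(a+c),\qquad E|W-s|\le(2ks)^{1/2}+2k.$$

Apply Lemma 3.2 with $I=[0,a]$, $\lambda=s$ and $p=\psi(s)$. Writing $z=k(a+c)/s$, and using also $|t_i-\psi(s)|\le a$, we obtain

$$E|t_i-\psi(s)|\le a\wedge\{2(az)^{1/2}+3z\}\le4(az)^{1/2}.$$

The last step uses $a\wedge3z\le(3az)^{1/2}$.

This bound does not involve $i$, and its integral over $0<s\le\rho_n$ is $8\{ka(a+c)\rho_n\}^{1/2}$. Since $h$ is decreasing, $p_\theta\le\kappa p_a$ with $\kappa=h(0)/h(a)$. Hence $\rho_n\le N\kappa^k\prod_\ell p_a(y_\ell)$, and (3.3) gives

$$|D_n^k|\le16\Big(\frac{ka^3\kappa^k}{N}\Big)^{1/2}\Big(\sum_xp_a^{1/2}\Big)^{k-1}\sum_x\{(a+c)p_a\}^{1/2}.$$

Both sums are finite by hypothesis. ∎

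**Remark.** Yu assumes (A2) $\sum p_a^{1/2}<\infty$ and (A3′) $\sum cp_a^{1/2}<\infty$. These imply the present hypotheses by the Cauchy–Schwarz inequality. The converse fails: take $a=1$, $g(2j)=(j+1)^{-6}$ and $g(2j+1)=(j+1)^{-9}$.

## CHAPTER 4. ESTIMATION IN THE NORMAL FAMILY

### 4.1. Introduction.

Let $p_\theta$ be the $N(\theta,1)$ density and let $\Omega=[-a,a]$. Fix $b>0$ (Yu takes $b>1$). At stage $i\ge2k$ put

$$\epsilon=\epsilon_i=(i-k)^{-1/(k+4)},\qquad\eta=b\epsilon,\qquad Q=y+[0,\epsilon]^k.$$

Among the windows $X_j^k$ with $k\le j\le i-k$, let $S$ count those in $Q$, and let $\tilde S$ count those in $Q+\eta e_k$. Yu's procedure $\psi^{**}$ takes $t_i(y)$ to be the retraction to $[-a,a]$ of

$$y_k+\eta^{-1}\log(\tilde S/S),\qquad\text{where }\log0=-\infty.$$

When $S=0$ or $i<2k$, any value in $[-a,a]$ is allowed. Write $\psi_n^k(y)=\psi(\rho_n)$ for the Bayes estimate.

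### 4.2. Main Result.

**Theorem 4.1.** Uniformly in $(\theta_1,\theta_2,\dots)$, the procedure $\psi^{**}$ satisfies

$$E|\psi^{**}_{n+k}-\psi_n^k(X_{n+k}^k)|=O(n^{-1/(k+4)})\quad\text{and}\quad|D_n^k|=O(n^{-1/(k+4)}).$$

**Proof.** Fix $y$, $i\ge2k$ and $s\in[\rho_{i-k},\rho_i]$. Write $\psi=\psi(s)$, $w=e^{-|y|^2/2}$ and $m=i\epsilon^kw$. Note that $\epsilon\le1$ and $i\epsilon^{k+4}\ge1$. Let $H$ denote a factor of the form $Ce^{C|y|}$, where $C$ depends only on $a,b,k$ and may change at each occurrence.

For $z$ within a bounded distance of $y$, we have $\pi_j(z)=(2\pi)^{-k/2}e^{-|y+d|^2/2}$ with $d$ bounded. Hence, for such $z$,

$$w/H\le\pi_j(z)\le Hw,\qquad|\nabla\pi_j(z)|\le Hw. \tag{4.1}$$

Put $\lambda=ES$ and $U=e^{\eta y_k}\tilde S$. Each count has between $i/(2k)$ and $i$ terms, so (4.1) and (3.4) give

$$\lambda\ge m/H,\qquad E|S-\lambda|+E|U-EU|\le Hm^{1/2}. \tag{4.2}$$

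The identity $\pi_j(z+\eta e_k)=\pi_j(z)e^{\eta(\theta_j-z_k)-\eta^2/2}$ yields

$$EU-\lambda e^{\eta\psi}=\sum_{j=k}^{i-k}\int_Q\pi_j(z)\big\{e^{\eta\theta_j+\eta(y_k-z_k)-\eta^2/2}-e^{\eta\psi}\big\}dz.$$

The expression in braces is $\eta(\theta_j-\psi)+O(\epsilon^2)$. By (4.1), the right side therefore differs by at most $Hm\epsilon^2$ from

$$\eta\epsilon^k\sum_{j=k}^{i-k}\pi_j(y)(\theta_j-\psi)=-\eta\epsilon^k\int_{\rho_{i-k}}^s(\theta(u)-\psi)\,du.$$

The equality holds because $\psi$ is the mean of $\theta(\cdot)$ on $(0,s]$. Since $s-\rho_{i-k}\le Hw$, this quantity is at most $Hm\epsilon/i\le Hm\epsilon^2$ in absolute value. Thus

$$|EU-\lambda e^{\eta\psi}|\le Hm\epsilon^2. \tag{4.3}$$

Apply Lemma 3.2 with $W=S$, $I=[e^{-\eta a},e^{\eta a}]$, $A=e^{ab}$, $\tau=e^{\eta t_i}$ and $p=e^{\eta\psi}$. Since $|\tau-p|\ge\eta e^{-ab}|t_i-\psi|$, the bounds (4.2) and (4.3) give

$$E|t_i-\psi(s)|\le H\{\epsilon+\epsilon^{-1}m^{-1/2}\}\le H\epsilon_iw^{-1/2}. \tag{4.4}$$

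Moreover, $\int\pi_iHw^{-1/2}dy\le\int Hw^{1/2}dy\le C$. The first assertion follows by integrating (4.4) against $\pi_i$, with $i=n+k$ and $s=\rho_n$. For the second, substitute (4.4) in (3.3) and bound the stages $i<2k$ trivially:

$$|D_n^k|\le\frac CN\Big(1+\sum_{i=2k}^n\epsilon_i\Big)=O(n^{-1/(k+4)}).\qquad∎$$

## APPENDIX. MEAN SQUARE ERROR OF THE KERNEL ESTIMATES

**Lemma A.1.** If $F^{(r)}$ exists on $(a,\infty)$ and $2\Delta\le\epsilon$, then the estimates (1.3) satisfy (1.4).

**Proof.** We have $\int u^tL_1\,du=(2^t-1)\int u^tK_1\,du$. Hence both kernels satisfy $\int u^tL_j\,du=[t=j]$ for all $0\le t<r$. Now

$$EF_{nj}(x)=\Delta^{-j}\int_0^2L_j(u)F(x+\Delta u)\,du.$$

Taylor's formula with Lagrange's remainder, which needs only the existence of $F^{(r)}$, bounds the absolute bias by $C\Delta^{r-j}\langle F^{(r)}\rangle$. Bounding the variance of each summand by its second moment gives

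$$\operatorname{Var}F_{nj}\le n^{-1}\Delta^{-2j-1}\|L_j\|_2^2\,\langle f/\omega^2\rangle=\Delta^{2(r-j)}\|L_j\|_2^2\,\langle f/\omega^2\rangle.$$

Add the variance and the squared bias, and use $\Delta\le1$ and $j\le1$. ∎
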